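\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}

\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{A Short Proof of the Exponential Deviation Bound for Priority Job Assignment\\ in Markovian Server Farms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a server farm with several groups of finite-buffer servers, several job types, Poisson arrivals and exponential job sizes. Jobs are assigned by the priority policy PAS of Fu and Moran, which breaks ties by the lowest server label. Their main result is a deviation bound: the long-run fraction of time that the empirical distribution of server states spends outside a fixed neighborhood of a deterministic point is exponentially small in the size of the farm. We give a short proof for all loads, buffer sizes and sets of available servers, and we identify the point. The proof compares vacant buffer slots with piles of tokens and then applies an elementary drift inequality twice per server group. It needs no fluid limit, global attractor or large deviation principle. We deduce that PAS has asymptotically optimal energy efficiency if there is one job type, or if each type alone brings at least as much work as its available servers can process. An example shows that the heavy traffic condition originally proposed for this conclusion is insufficient.
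\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} electricity that a data center spends on a job depends on where the job is sent. Servers differ in speed and power consumption, and a given job can often use only some of them. A dispatcher for a large farm therefore needs a simple rule whose long-run behavior is understood.

A natural rule sends each job to the most efficient server that can take it. It was analyzed in~\cite{fu2016} for farms in which every server can serve every job. Fu and Moran~\cite{fu2020} extended it to job-dependent sets of servers, under the name \emph{Priorities accounting for Available Servers} (PAS). Their main result, the \emph{deviation bound} \cite[Proposition~2]{fu2020}, concerns a farm with Poisson arrivals and exponential job sizes, whose arrival rates and server numbers are proportional to a parameter $h$. It states that the proportions of servers in the various states lie within any given distance of a deterministic vector, except for a fraction $e^{-sh}$ of the time.

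The argument in~\cite{fu2020} represents the farm by a randomly driven differential equation. It smooths the coefficients, truncates the noise, applies the large deviation theory of averaging~\cite{freidlin}, and then removes both approximations. The long-time behavior of the limit is imported from~\cite{fu2022}.

Our primary contribution is a short proof of this bound, with no condition on the load, for PAS with the lowest-label tie-breaking fixed in~\cite{fu2020}. The obstacle is that a group receives the correlated overflow of several other groups. We never compute the law of this overflow. Its mean rate is defined by subadditivity in a system of token piles that does not depend on $h$. One pathwise inequality transfers this rate to the farm, and two drift estimates then determine the state of each group in turn. The whole proof is in Appendices~\ref{app:flow} and~\ref{app:main}. Beyond elementary probability, it uses only Kingman's subadditive ergodic theorem.

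Two secondary contributions settle claims that accompany the bound in~\cite{fu2020}. Neither is needed for its proof.
\begin{itemize}
\item We prove that PAS is asymptotically optimal when there is one job type, or when each type alone saturates its available servers. We do not prove this under the heavy traffic condition of~\cite{fu2020}, because it is then false. We also show that the exponential rate, which concerns probabilities, need not hold for the gap between the average energy efficiency and its limit.
\item We extend the bound to shortest-queue tie-breaking within groups, provided that no group with buffer size above one is critically loaded. Without this proviso it can fail, so it does not hold for arbitrary tie-breaking.
\end{itemize}

Section~\ref{sec:related} reviews related work. Sections~\ref{sec:model} and~\ref{sec:policy} define the model and the policy. Section~\ref{sec:deviation} states the results, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusions} concludes.

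\section{Other Related Work}\label{sec:related}

PAS originates in Whittle's index policy for restless bandits~\cite{whittle}, which Weber and Weiss~\cite{weber} showed to be asymptotically optimal when the fluid limit has a global attractor. Gast, Gaujal and Yan~\cite{gast} obtained an exponential rate from concentration inequalities, assuming a non-singular, uniformly attracting fixed point. Fu \emph{et al.}~\cite{fu2021} extended the approach of~\cite{fu2020} to servers with several power modes. Recently, Fu, Moran and Ni\~no-Mora~\cite{fu2026} proved exponential concentration for weakly coupled bandits over a finite horizon, for policies satisfying a Lipschitz condition.

The general theorems of~\cite{gast,fu2026} do not directly give the deviation bound. It is a steady-state statement, and PAS is discontinuous in the empirical distribution: one vacant slot can redirect a whole arrival stream.

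Our tools have the following sources. The token system is the fast process of free capacities in Hunt and Kurtz's analysis of loss networks~\cite{hunt}, although we do not use their averaging theorem. Obtaining rates from monotonicity and subadditivity is familiar from Baccelli and Foss~\cite{baccelli}, and subadditivity for priority matching was studied by Moyal, Bu\v{s}i\'c and Mairesse~\cite{moyal}. Looking back to the last time a queue was empty is classical~\cite{loynes}, as is measuring drift over several steps~\cite{fayolle}. Our drift inequality is a version of Hajek's~\cite{hajek}. Applying it repeatedly, each time discarding states already known to be unlikely, is the state-space peeling of Liu, Gong and Ying~\cite{liu2020,liu2022}. What we add is the comparison in Proposition~\ref{prop:flow} and the test functions that exploit it.

\section{Model}\label{sec:model}

The model is that of~\cite{fu2020}. Let $h$ be a positive integer, the \emph{scaling parameter}. There are $K$ server groups, and group $k$ has $r_kh$ servers, where $r_k$ is a positive integer. Each of them holds at most $B_k\ge1$ jobs and works at total rate $\mu_k>0$ when busy. Its power consumption is $\varepsilon_k$ when busy and $\varepsilon_k^0$ when idle, with $\varepsilon_k>\varepsilon_k^0\ge0$. Put $c_k=r_k\mu_k$ and $r=\sum_kr_k$.

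Jobs of types $j=1,\ldots,J$ arrive in independent Poisson streams of rates $\lambda_jh>0$. Their sizes are independent and exponential with mean one. Type $j$ can use only the groups in a nonempty set $\K_j$, which are called \emph{available} to it. A \emph{policy} assigns each arriving job, according to its type and the current numbers of jobs on the servers, to an available server with a vacant slot. The job is lost only if there is no such server. The \emph{energy efficiency} of a policy is its long-run throughput divided by its long-run power consumption.

The \emph{state} lists the number of jobs on every server. As functions of the state, let $X_k$, $U_k$ and $V_k$ be the numbers of jobs, busy servers and vacant slots in group $k$. Let $Z_{k,m}$ be the number of servers in group $k$ holding $m$ jobs, divided by $rh$, and let $\bm Z=(Z_{k,m})$. (The vector in~\cite{fu2020} also counts a virtual server for lost jobs. This adds a deterministic coordinate and a deterministic, convergent normalizing factor, neither of which affects the results.)

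Under any policy the state is a finite Markov chain that can reach the empty state from everywhere. It therefore has a unique stationary distribution $\pi_h$, and from any initial state the long-run fraction of time spent in a set is its $\pi_h$-probability.

Choose the unit of time so that $\sum_j\lambda_j+\sum_kc_k=1$, and uniformize the chain at rate $h$. This gives a discrete-time chain $(\bm N_n)$ with the same $\pi_h$, driven by independent \emph{steps}. A step is an arrival of type $j$ with probability $\lambda_j$, and a \emph{tick} at any given server of group $k$ with probability $\mu_k/h$. A tick removes one job from its server if there is one. We write $\E_x$ for expectation given $\bm N_0=x$, and $\E$ for expectation under $\pi_h$.

\section{Priority-Style Policy}\label{sec:policy}

Among the available servers with a vacant slot, PAS selects one that maximizes $\mu_k/(\varepsilon_k-\varepsilon_k^0)$, and among those the one with the lowest label \cite[Section~V]{fu2020}. Servers are labeled group by group, in an order of the groups that does not depend on $h$; this convention matters only if two groups have equal ratios.

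Number the groups in decreasing order of priority. A job of type $j$ is \emph{offered} to group $k$ if $k\in\K_j$ and all groups $l<k$ in $\K_j$ are full. It is \emph{accepted} there if $V_k>0$, and then joins the first server of the group that is not full. The proof of the deviation bound uses only this description, so it applies to any fixed order of the groups.

Let $O_k(n)$ and $A_k(n)$ be the numbers of jobs offered to and accepted by group $k$ in the first $n$ steps.

\section{Deviation Analysis}\label{sec:deviation}

We first determine the traffic reaching each group, and then the state that this traffic produces.

\subsection{Token System}

Consider $K$ piles of tokens, initially empty and driven by the same steps as the farm. Every tick in group $k$ adds a token to pile $k$. A job of type $j$ is offered to the piles in $\K_j$ in increasing order, until it finds a nonempty one. That pile accepts the job and loses a token. If all these piles are empty, nothing changes.

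Let $Q_k(n)$ be the size of pile $k$ after $n$ steps, and let $\hat O_k(n)$ and $\hat A_k(n)$ count the jobs offered to and accepted by it. A step adds a token to pile $k$ with probability $c_k$, so the law of this system does not depend on $h$.

\begin{proposition}\label{prop:flow}
There are constants $a_k\ge0$ such that, almost surely,
\begin{equation}\label{eq:rates}
\frac{\hat O_k(n)}{n}\to a_k,\qquad
\frac{\hat A_k(n)}{n}\to y_k\coloneqq\min\{a_k,c_k\}.
\end{equation}
Moreover, for every $\tau>0$ there is an $n\ge1$ such that, for all sufficiently large $h$, all states $x$ and all $k$,
\begin{align}
\E_xO_k(n)&\le n(a_k+\tau),\label{eq:upper}\\
\E_x\Bigl[O_k(n)+\sum_{l<k}A_l(n)\Bigr]&\ge n\Bigl(a_k+\sum_{l<k}y_l-\tau\Bigr).\label{eq:lower}
\end{align}
This holds however a server is chosen within the accepting group.
\end{proposition}
The proof is in Appendix~\ref{app:flow}. Inequality~\eqref{eq:lower} says that traffic missing from group $k$ must have been accepted by groups of higher priority.

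\subsection{Convergence in Performance}

\subsubsection{The Deviation Bound}
Put $\beta_k=y_k/\mu_k\in[0,r_k]$, and define $\bm z$ by
\begin{equation}\label{eq:z}
z_{k,B_k}=\beta_k/r,\qquad z_{k,0}=(r_k-\beta_k)/r,
\end{equation}
with all other coordinates zero. Thus $\bm z$ describes a farm in which $\beta_kh$ servers of group $k$ are full and the rest are idle. The main result is \cite[Proposition~2]{fu2020} with its limit point identified.

\begin{proposition}\label{prop:main}
Consider the model of Section~\ref{sec:model} under PAS, started from any state. For every $\delta>0$ there are $s>0$ and $H$ such that, for all $h>H$,
\begin{equation}\label{eq:main}
\lim_{t\to\infty}\frac1t\int_0^t\mathbb P\bigl\{\lVert\bm Z(u)-\bm z\rVert>\delta\bigr\}\,du\le e^{-sh}.
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:main}.

\subsubsection{Energy Efficiency}
The total service rate and the total power, divided by $h$, are linear functions of $\bm Z$. Both are positive at $\bm z$, since the first group available to some type has $y_k>0$. By Proposition~\ref{prop:main}, the energy efficiency of PAS converges to
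\[
e^{\rm PAS}=\frac{\sum_ky_k}{\sum_k\bigl(r_k\varepsilon_k^0+\beta_k(\varepsilon_k-\varepsilon_k^0)\bigr)}.
\]
Moreover, the instantaneous ratio of service rate to power is within any given distance of $e^{\rm PAS}$, except for an exponentially small fraction of the time. In the following cases this limit is the best possible.

\begin{proposition}\label{prop:opt}
Suppose that $J=1$, or that $\lambda_j\ge\sum_{k\in\K_j}c_k$ for every $j$. Then the maximal energy efficiency over all policies converges to $e^{\rm PAS}$ as $h\to\infty$.
\end{proposition}
The proof is in Appendix~\ref{app:opt}.

\subsubsection{Shortest-Queue Tie-Breaking}
The other tie-breaking rule considered in~\cite{fu2020} prefers shorter queues. The same method treats it.

\begin{proposition}\label{prop:sq}
Modify PAS so that a job joins a server with the fewest jobs in the accepting group. Suppose that no group has both $a_k=c_k$ and $B_k\ge2$. Then \eqref{eq:main} holds, with $B_k$ in \eqref{eq:z} replaced by $B_k'$, where $B_k'=B_k$ if $a_k>c_k$ and $B_k'=1$ otherwise.
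\end{proposition}
The proof is in Appendix~\ref{app:sq}.

\section{Examples}\label{sec:examples}

Three examples show what cannot be added to these results. In this section the rates are not normalized. The requirement $K\ge2$ of~\cite{fu2020} can be met in the last two by adding an unused group.

\subsection{The Heavy Traffic Condition}

Condition~1 of~\cite{fu2020} refers to a system in which every server is offered all jobs of all types that it can serve. It requires that, for each type, the stationary mean number of available servers that are not full be at most one. This does not imply asymptotic optimality.

Take $J=2$, $K=3$, $\K_1=\{1,2\}$, $\K_2=\{2,3\}$, and
\begin{gather*}
\lambda_1=\lambda_2=2,\quad (r_1,r_2,r_3)=(1,2,1),\\
B_k=\mu_k=1,\quad \varepsilon_k^0=100,\quad\varepsilon_k=100+k.
\end{gather*}
For both types the mean in question is $\frac{h}{1+2h}+\frac{2h}{1+4h}<1$, so the condition holds for every $h$.

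PAS uses the order $1,2,3$. Group~1 is an Erlang loss system with $\pi_h(V_1=v+1)\le\frac12\pi_h(V_1=v)$, so $\pi_h(V_1\ge2)\le\frac14$. Let $q=\pi_h(V_1=V_2=0)$. Balancing the flows into and out of this event gives $2\pi_h(V_1=1,V_2=0)\le3q$. Hence $\pi_h(V_2=0)\le\frac14+\frac52q$.

Let $Th$ be the throughput. Type~1 is lost with probability $q$, and group~3 receives jobs only when $V_2=0$. Therefore
\[
T\le4-2q,\qquad T\le3+2\pi_h(V_2=0)\le\tfrac72+5q.
\]
Eliminating $q$ gives $T\le27/7$. The power is at least $400h$, so the energy efficiency of PAS is at most $27/2800<1/103$.

Under the order $1,3,2$ we have $a_1=a_3=2$ and $y_1=y_3=1$, and so $a_2=y_2=2$. By Proposition~\ref{prop:main}, the energy efficiency of this policy tends to $4/408=1/102$.

\subsection{The Average Energy Efficiency}

Take one type and one group, with $\lambda_1=2$, $r_1=\mu_1=B_1=1$ and $\varepsilon_1^0>0$. Then $\pi_h(V_1=1)=\frac12\pi_h(V_1=0)$, so $\E V_1\ge\frac13$, and the throughput $Th$ satisfies $T\le1-\frac1{3h}$. The energy efficiency is a function of $T\in[0,1]$ with positive derivative. It therefore falls short of its optimal limit $e^{\rm PAS}$ by at least a constant multiple of $1/h$.

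\subsection{Shortest Queues at Critical Load}

Take one type and one group, with $\lambda_1=r_1=\mu_1=1$, $B_1=2$ and shortest-queue tie-breaking. Let $I$ and $M$ count the servers holding zero jobs and one job, so that $V\coloneqq V_1=2I+M$.

Suppose that \eqref{eq:main} holds for some $\bm z$ and all $\delta$. (Letting $\bm z$ depend on $\delta$ gains nothing, since these points converge as $\delta\to0$.) The variable $V$ rises at rate $h-I$ and falls at rate $h$ when positive, so $\pi_h(V=v)$ is nonincreasing in $v$. Thus $V/h$ can concentrate only at zero, and $M\le V\le h/4$ outside a set of exponentially small probability.

The variable $I$ rises at rate $M$ and falls at rate $h$ when positive. Stationarity of $I(I+1)$ and of $V(V+1)$ gives
\[
\E[(h-M)I]=\E M,\qquad \E[IV]=h-\E I.
\]
The first identity yields $\E I\le\frac13+o(1)$. Then $\E[IV]\le h/12+o(h)$, which contradicts the second.

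\section{Conclusions}\label{sec:conclusions}

With Poisson arrivals, exponential job sizes and lowest-label tie-breaking, the deviation bound for PAS follows from a monotone comparison and a drift inequality. The limiting state is determined by the rates at which jobs reach the token piles. Optimality of that state is a separate question. It holds in the two cases of Proposition~\ref{prop:opt}, and it can fail with two job types under the heavy traffic condition of~\cite{fu2020}.

\appendices

\section{Proof of Proposition~\ref{prop:flow}}\label{app:flow}

We use Kingman's theorem~\cite{kingman} in the following form. Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ on a finite set. Let $g$ be a nonnegative function on finite words with $g(uv)\le g(u)+g(v)$. Then $g(\xi_1\cdots\xi_n)/n$ converges almost surely to a constant.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:flow}]
\emph{Monotonicity.} Present the same job to two vectors of piles $\bm q\le\bm v$. The job stops no later in $\bm v$ than in $\bm q$. If it stops earlier, it takes its token from a pile that is empty in $\bm q$. Hence an arrival preserves the inequality $\bm q\le\bm v$.

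\emph{The rates.} By monotonicity, emptying the piles at some time can only increase the number of later offers to pile $k$. So $\hat O_k$ is a subadditive function of the word of steps, and Kingman's theorem gives $a_k$.

Let $S_k(n)$ count the ticks in group $k$, so that $S_k(n)/n\to c_k$ almost surely. Clearly $\hat A_k\le\min\{\hat O_k,S_k\}$. If $m\le n$ is the last time with $Q_k(m)=0$, then pile $k$ accepts all offers in steps $m+1,\ldots,n$. Thus, almost surely,
\begin{align*}
\hat A_k(n)&=S_k(m)+\hat O_k(n)-\hat O_k(m)\\
&=c_km+a_k(n-m)+o(n)\ge y_kn+o(n).
\end{align*}
This proves \eqref{eq:rates}. The ratios are bounded, so their means converge too.

\emph{The comparison.} Fix $n$. Call a step \emph{bad} if it is a tick at an idle server in a group with fewer than $n$ vacant slots. Such a group has fewer than $n$ idle servers, and $\sum_k\mu_k\le1$. From any state, the probability of a bad step among the first $n$ is therefore at most $n^2/h$.

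If there is no bad step, then $\bm Q\le\bm V$ throughout the first $n$ steps. Indeed, this holds initially. An arrival acts on $\bm V$ by the same rule as on $\bm Q$, so it preserves the inequality. A tick in group $k$ either raises both $Q_k$ and $V_k$ by one, or occurs when $V_k\ge n$, while $Q_k$ never exceeds $n$.

Every job then stops no later in the farm than in the token system. Consequently, at time $n$,
\[
O_k\le\hat O_k,\qquad O_k+\sum_{l<k}A_l\ge\hat O_k+\sum_{l<k}\hat A_l.
\]
For the second inequality, note that a job to which $k$ is available counts exactly once on each side. Any other job counts precisely when it is accepted before $k$.

Both sides of each inequality lie in $[0,n]$. Choose $n$ so that, for every $k$, the means of the right-hand sides, divided by $n$, are within $\tau/2$ of their limits. Then \eqref{eq:upper} and \eqref{eq:lower} hold for $h\ge2n^2/\tau$.
\end{IEEEproof}

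\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

Say that a property of the state holds \emph{typically} if, for some $s>0$ and all large $h$, it fails with $\pi_h$-probability at most $e^{-sh}$. A finite conjunction of typical properties is typical. Write $\Delta_nf(x)=\E_xf(\bm N_n)-f(x)$.

\begin{lemma}\label{lem:drift}
Let $L,\gamma>0$, $b\ge0$ and $n\ge1$ be independent of $h$. Let $f=f_h$ satisfy $|f|\le Lh$ and change by at most one in each step. Suppose that typically $f\le bh$ or $\Delta_nf\le-\gamma$. Then, for every $b'>b$, typically $f\le b'h$.
\end{lemma}
\begin{IEEEproof}
We may assume $\gamma\le1$. Let the hypothesis fail with probability at most $e^{-sh}$. Put $\theta=\min\{\gamma/(2n^2),s/L\}$ and $g=e^{\theta(f-bh)}$, so that $g\le e^{sh}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, every state with $\Delta_nf(x)\le-\gamma$ satisfies
\[
\E_xg(\bm N_n)\le(1-\theta\gamma+\theta^2n^2)g(x)\le(1-\theta\gamma/2)g(x).
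\]
The other states satisfy $\E_xg(\bm N_n)\le e\,g(x)$, and they contribute at most $1+e^{sh}e^{-sh}=2$ to $\E g$. By stationarity, $\E g\le(1-\theta\gamma/2)\E g+2e$. Markov's inequality now gives
\[
\pi_h(f>b'h)\le\frac{4e}{\theta\gamma}\,e^{-\theta(b'-b)h},
\]
which proves the lemma.
\end{IEEEproof}

For a fixed set of servers, let $d(x)$ be the sum of the service rates of its busy members, divided by $h$. This is the probability of a departure from the set in the next step, and it changes by at most $1/h$ per step. So the number $D(n)$ of departures from the set in $n$ steps satisfies
\begin{equation}\label{eq:dep}
\bigl|\E_xD(n)-n\,d(x)\bigr|\le n^2/h.
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
We show by induction on $k$ that, for every $\eta>0$, typically
\begin{equation}\label{eq:claim}
|X_k-B_k\beta_kh|\le\eta h,\qquad |U_k-\beta_kh|\le\eta h.
\end{equation}
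This suffices. At most $B_kU_k-X_k$ servers of group $k$ are neither idle nor full, so \eqref{eq:claim} implies that typically $\lVert\bm Z-\bm z\rVert\le\delta$. The left side of \eqref{eq:main} is the $\pi_h$-probability of the complementary event.

Assume the claim for all $l<k$, and omit the index $k$ from $B_k$, $\beta_k$ and $\mu_k$. Fix $\eta>0$, put $\tau=\mu\eta/4$, and take $n$ from Proposition~\ref{prop:flow}. Throughout, $h$ is large.

\emph{Group $k$ does not hold too many jobs.} We show that typically
\begin{equation}\label{eq:few}
X_k\le B(\beta+2\eta)h.
\end{equation}
This is trivial if $\beta=r_k$. Otherwise $a_k=\mu\beta$. If $X_k>B(\beta+\eta)h$, then $U_k>(\beta+\eta)h$, and \eqref{eq:upper} and \eqref{eq:dep} give
\[
\Delta_nX_k\le n(a_k+\tau)-n\mu(\beta+\eta)+n^2/h\le-n\tau.
\]
Lemma~\ref{lem:drift} yields \eqref{eq:few}.

\emph{Its first servers are almost all full.} Let $\C$ consist of the first $\lfloor(\beta-\eta)^+h\rfloor$ servers of group $k$, and let $W$ be the number of vacant slots in $\C$. We show that typically $W\le4\eta h$. We may assume $\beta>\eta$, as otherwise $\C$ is empty. Put
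\begin{equation}\label{eq:f}
f=W+\sum_{l<k}(B_l\beta_lh-X_l).
\end{equation}
By the induction hypothesis, typically
\[
|f-W|\le\eta h,\qquad\sum_{l<k}\mu_lU_l/h\le\sum_{l<k}y_l+\tau.
\]
Consider such a state with $f>2\eta h$. Then $W>\eta h\ge n$, so every job offered to group $k$ in the next $n$ steps joins $\C$. The change in $f$ is thus the number of departures from $\C$ and from the groups $l<k$, minus $O_k(n)+\sum_{l<k}A_l(n)$. By \eqref{eq:dep}, \eqref{eq:lower} and $\mu\beta\le a_k$,
\begin{align*}
\Delta_nf&\le n\Bigl(\mu(\beta-\eta)+\sum_{l<k}y_l+\tau\Bigr)+\frac{n^2}{h}\\
&\qquad-n\Bigl(a_k+\sum_{l<k}y_l-\tau\Bigr)\le-n\tau.
\end{align*}
By Lemma~\ref{lem:drift}, typically $f\le3\eta h$, and hence $W\le4\eta h$.

\emph{Conclusion.} Typically, the number $F$ of full servers in group $k$ is at least $|\C|-W\ge(\beta-6\eta)h$. In every state,
\[
BF\le X_k,\qquad F\le U_k\le X_k-(B-1)F.
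\]
Together with \eqref{eq:few}, these give \eqref{eq:claim} with $8B\eta$ in place of $\eta$. Since $\eta$ is arbitrary, the induction is complete.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

\begin{IEEEproof}
For any policy, put $t_k=\mu_k\E U_k/h\in[0,c_k]$. This is zero if no type can use group $k$. The energy efficiency is
\begin{equation}\label{eq:eff}
\frac{\sum_kt_k}{\sum_k\bigl(r_k\varepsilon_k^0+t_k(\varepsilon_k-\varepsilon_k^0)/\mu_k\bigr)},
\end{equation}
and $t_k\to y_k$ under PAS. Fix $j$ and put $C=\sum_{k\in\K_j}c_k$. For the set of servers available to type $j$, let $V$ be the number of vacant slots, $I\le V$ the number of idle servers, and $d$ the departure probability per step. With $\mu_*=\min_k\mu_k$,
\[
C-I/h\le d\le C-\mu_*I/h.
\]
All estimates below are uniform over policies.

Suppose that $J=1$, and let $p_v=\pi_h(V=v)$. For $v<h$, flow balance gives
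\[
\lambda_1p_{v+1}=\E[d\,\mathbf 1_{\{V=v\}}]\ge(C-v/h)p_v.
\]
Hence $1\ge p_0\sum_{v\le m}(C/\lambda_1)^v-o(1)$ for every fixed $m$, and so $p_0\le(1-C/\lambda_1)^++o(1)$. The total $\sum_kt_k=\lambda_1(1-p_0)$ is at most $\min\{\lambda_1,C\}$, and therefore tends to this value.

In the token system, $a_k=\lambda_1-\sum_{l<k}y_l$ for $k\in\K_1$. Thus $(y_k)$ distributes the same total by filling the available groups in increasing order of $(\varepsilon_k-\varepsilon_k^0)/\mu_k$. This minimizes the denominator of \eqref{eq:eff}, so no limit point of $(t_k)$ gives a value above $e^{\rm PAS}$.

Suppose instead that $\lambda_j\ge C$. When $V>0$, it falls with probability at least $\lambda_j$. Stationarity of $V(V+1)$ gives $\E[d(V+1)]\ge\lambda_j\E V$, and so
\[
\frac{\mu_*}{h}\E[I^2]\le\E[(\lambda_j-d)V]\le\E d\le1.
\]
Hence $\E I=o(h)$. If this holds for every $j$, then $t_k\to c_k$ for every usable group under every policy. All policies then have the same limiting energy efficiency.
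\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:sq}}\label{app:sq}

\begin{IEEEproof}
We prove \eqref{eq:claim} by induction, with $B_k'$ in place of $B_k$. This suffices as before; when $B_k'=1$, at most $X_k-U_k$ servers hold more than one job. We again omit the index $k$ from $B_k$, $B_k'$, $\beta_k$ and $\mu_k$.

In \eqref{eq:f}, use $B_l'$ and take $W=B'\beta h-X_k$. If $W>\eta h$, group $k$ accepts all offers in the next $n$ steps. Its departure probability $\mu U_k/h$ is then at most $a_k-\mu\eta$. If $a_k>c_k$, this holds for all small $\eta$, and otherwise it follows from $U_k\le X_k<(\beta-\eta)h$. The calculation following \eqref{eq:f} therefore applies with $\C$ equal to the whole group and $a_k-\mu\eta$ in place of $\mu(\beta-\eta)$. It shows that typically
\begin{equation}\label{eq:many}
X_k\ge(B'\beta-4\eta)h.
\end{equation}
If $a_k\ge c_k$, our assumption gives $B'\beta=Br_k$, and the claim follows.

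Suppose that $a_k<c_k$, so that $B'=1$, $a_k=\mu\beta$ and $\kappa\coloneqq r_k-\beta>0$. Put
\[
p=\frac{(U_k/h-\beta)^+}{\kappa}\in[0,1],\qquad f=X_k-U_k+\frac{\kappa hp^2}{2}.
\]
This $f$ changes by at most one per step. Let $wh$ be the number of servers in the group with at least two jobs. During $n$ steps, $p$ and $w$ change by $O(n/h)$. An accepted job raises $f$ by $p+O(n/h)$, because it either joins an idle server or finds $p=1$. A departure lowers $f$ by $p+O(n/h)$ if it empties its server, and by one otherwise. So, for any $\tau>0$ and the corresponding $n$ in \eqref{eq:upper},
\begin{align*}
\frac{\Delta_nf}{n}&\le p\Bigl(a_k+\tau-\frac{\mu U_k}{h}\Bigr)-(1-p)\mu w+O(n/h)\\
&\le\tau-\mu\bigl[\kappa p^2+(1-p)w\bigr]+O(n/h).
\end{align*}
The bracket is continuous on $[0,1]\times[0,r_k]$ and vanishes only at $p=w=0$. Since $f\le(Bw+\kappa p^2/2)h$, on $\{f>\eta h\}$ the bracket is at least a positive constant independent of $\tau$, $n$ and $h$. Taking $\tau$ small, Lemma~\ref{lem:drift} shows that typically $f\le2\eta h$. Hence typically
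\[
X_k-U_k\le2\eta h,\qquad U_k\le(\beta+2\sqrt{\kappa\eta})h.
\]
Together with \eqref{eq:many}, and since $\eta$ is arbitrarily small, this completes the induction.
\end{IEEEproof}

\end{document}
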